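\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\kP}{k_{\rm P}}
\newcommand{\kQ}{k_{\rm Q}}

\title[Worst-case rates and orders of two hierarchies]{Multi-objective convex polynomial optimization: worst-case rates and orders of two semidefinite programming hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lee, Sisarat and Jiao solve problems with $p$ convex polynomial objectives and $m$ convex polynomial constraints by applying two hierarchies of semidefinite programs to the hybrid scalarization: Lasserre's hierarchy, and a ``sharp'' one with a single localizing matrix.
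We show how far their convergence theorems can be improved, assuming that the weighted sum of the objectives has a positive definite Hessian at some point.
First, for data of degree at most $d$, the sharp relaxation of order $k$ has error $O(k^{-4/d^{m+p-1}})$.
For even $d\ge4$ and $m+p\ge2$ this rate is attained, in $272+m+p$ variables, by a problem on which Lasserre's hierarchy is exact at an order independent of $m$ and $p$.
Then, we let the reference point vary in a compact set, with Slater margin $\delta>0$ and with that Hessian uniformly positive definite at the optimal solutions.
If $\Delta$ is the optimal decrease of the weighted sum, the two hierarchies are exact at orders $O(1+\Delta^{1/2}\delta^{-1/4})$ and $O(\Delta^{1/2}\delta^{-1/2})$, respectively, and one bi-objective problem attains both bounds.
Finally, we construct three objectives on the unit ball for which the saddle-point condition for finite convergence holds at every reference point, although the order is unbounded.
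\end{abstract}
\maketitle

\section{Introduction}

In multi-objective optimization, several criteria compete on a common feasible set.
This paper concerns the problem
\begin{equation}\label{MP}
{\rm Min}_{\R^p_+}\ f(x):=\big(f_1(x),\ldots,f_p(x)\big)\quad\text{subject to }\ g_i(x)\le0,\ i=1,\ldots,m,\tag{MP}
\end{equation}
in which all $f_j$ and $g_i$ are convex polynomials on $\R^n$ of degree at most $d$.
We allow $m=0$, and we write $K$ for the feasible set.

\begin{definition}
A point $\bar x\in K$ is an \emph{efficient solution} to \eqref{MP} if no $x\in K$ satisfies $f(x)\le f(\bar x)$ componentwise and $f(x)\ne f(\bar x)$.
\end{definition}

\subsection{The hybrid method and its relaxations}
Fix $\lambda\in{\rm int\,}\R^p_+$ and put $\varphi:=\lambda^Tf$.
Given a \emph{reference point} $z\in K$, set $r:=m+p$ and $g_{m+j}:=f_j-f_j(z)$ for $j=1,\ldots,p$.
The hybrid method \cite{Ehrgott} solves
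\begin{equation}\label{Pz}
\bar f_z:=\min\{\varphi(x): g_i(x)\le0,\ i=1,\ldots,r\}.\tag{${\rm P}_z$}
\end{equation}
As $z$ runs through $K$, the optimal solutions to \eqref{Pz} run through the efficient solutions to \eqref{MP}.

Lee, Sisarat and Jiao \cite{LSJ} attach two hierarchies of semidefinite programming (SDP) relaxations to \eqref{Pz}.
Lasserre's hierarchy $({\rm Q}^k_z)$ gives every constraint a sum-of-squares (SOS) multiplier.
The \emph{sharp} hierarchy $({\rm P}^k_z)$, which builds on Jeyakumar, Ph\d{a}m and Li \cite{JPL}, gives the constraints constant multipliers and keeps one SOS multiplier, for the inequality $\varphi\le\varphi(z)$.
The following results are proved in \cite[Theorems~4.3--4.5]{LSJ}.
\begin{itemize}
\item[(a)] Lasserre's hierarchy converges finitely if the Lagrangian of \eqref{Pz} has a saddle point at which its Hessian is positive definite.
\item[(b)] The sharp hierarchy converges if $\nabla^2\varphi$ is positive definite at some point.
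\item[(c)] It converges finitely if \eqref{Pz} satisfies Slater's condition and $\nabla^2\varphi$ is positive definite at the optimal solution.
\end{itemize}
These statements contain no rate and no bound on the order.
They also leave open whether one order serves for all reference points, which matters because the algorithm of \cite{LSJ} is run for many of them.

\subsection{Convex polynomial optimization}
Finite convergence for convex problems goes back to Lasserre \cite{Lasserre} and to de Klerk and Laurent \cite{dKL}.
The latter paper is the closest predecessor of our lower bounds.
It uses Blekherman's convex forms that are not SOS \cite{Blekherman} to show that the order is not bounded in terms of the size of the problem.
We borrow this idea, but we keep the data fixed, move only $z$, and determine how fast the order grows.

For a parametric non-convex univariate problem, unbounded orders were found by Henrion, Le Franc and Magron \cite{HLM}.
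Huang \cite{Huang} bounds the order for general problems under linear independence, strict complementarity and second-order sufficiency.
That bound is at least exponential in the reciprocals of the parameters that quantify these conditions.
\DJ ura\v sinovi\'c and Lasserre \cite{DL} bound the order through the degree of a certificate for the Hessian when the constraints are SOS-convex, which the constraints of \eqref{Pz} need not be.

As for rates, Blomenhofer et al.\ \cite{BGH} have announced, with formal verification, that the worst-case error of Lasserre's hierarchy is $\Theta(k^{-2}\log^4k)$ for Archimedean quadratic modules, and $\Theta(k^{-4})$ if in addition the active gradients are linearly independent.
So degenerate constraints cannot push the exponent of that hierarchy below $2$.
The sharp hierarchy turns out to behave quite differently.

\subsection{Contributions}
Suppose that $\nabla^2\varphi$ is positive definite at some point.
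Let $\kQ(z)$ and $\kP(z)$ be the first orders at which $({\rm Q}^k_z)$ and $({\rm P}^k_z)$ are exact, and put
\begin{equation}\label{margins}
\delta(z):=\sup_{x\in\R^n}\min_{1\le i\le r}\big(-g_i(x)\big),\qquad \Delta(z):=\varphi(z)-\bar f_z .
\end{equation}
Slater's condition for \eqref{Pz} says that $\delta(z)>0$.
\begin{itemize}
\item First, the error in (b) is $O(k^{-4/d^{m+p-1}})$, and this is optimal for every even $d\ge4$ and all $m,p$ with $m+p\ge2$ (Theorems~\ref{thm:rate} and \ref{thm:slow}).
With four quartic objectives and no constraints, the error can be of order $k^{-1/16}$ while Lasserre's hierarchy converges finitely.
\item Second, for Slater reference points in a compact set, with $\nabla^2\varphi$ uniformly positive definite at the optimal solutions, we have $\kP=O(\Delta^{1/2}\delta^{-1/2})$ and $\kQ=O(1+\Delta^{1/2}\delta^{-1/4})$.
An unconstrained bi-objective problem attains both bounds on a two-parameter family of reference points (Theorems~\ref{thm:order} and \ref{thm:attained}).
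\item Last, let $K$ have a Slater point, let $\nabla^2\varphi\succ0$ on $K$, and let the hypothesis of (a) hold at every point of a compact set $Z\subset K$.
With two objectives, both orders are bounded on $Z$.
With three objectives, both can be unbounded (Theorems~\ref{thm:two} and \ref{thm:three}).
\end{itemize}
The constants depend on the data.
All our examples contain a convex quartic form that is not SOS, for which we take $272$ variables.

Sect.~\ref{s2} fixes the notation, and Sect.~\ref{s3} proves three lemmas on the unit ball.
The three groups of results occupy Sects.~\ref{s4}, \ref{s5} and \ref{s6}.
We conclude in Sect.~\ref{s7}.

\section{Preliminaries}\label{s2}

We write $\R[x]_d$ for the polynomials of degree at most $d$, and $|q|$ for the largest absolute value of a coefficient of $q$.
The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.
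For a convex polynomial $q$, put
\[
D_q(x,a):=q(x)-q(a)-\langle\nabla q(a),x-a\rangle\ \ge0 .
\]

\begin{lemma}[{\cite[Lemma~3.1]{JPL}}]\label{lem:JPL}
A convex polynomial whose Hessian is positive definite at one point is strictly convex and coercive.
\end{lemma}

\begin{assumption}\label{A}
There is $\tilde x\in\R^n$ with $\nabla^2\varphi(\tilde x)\succ0$.
\end{assumption}

This assumption is in force throughout.
Thus \eqref{Pz} has a unique optimal solution $\bar x_z$.
A \emph{multiplier} of \eqref{Pz} is a vector $\mu\in\R^r_+$ such that
\begin{equation}\label{h}
h:=\varphi-\bar f_z+\sum_{i=1}^r\mu_ig_i\ge0\quad\text{on }\R^n .
\end{equation}
Equivalently, $(\bar x_z,\mu)$ is a saddle point of the Lagrangian.
In this case $h$ and $\nabla h$ vanish at $\bar x_z$.

Let $\Q_k(q_1,\ldots,q_s)$ be the set of all $\sigma_0+\sum_i\sigma_iq_i$ in which the $\sigma_i$ are SOS and each summand has degree at most $2k$.
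If $q\in\Q_l(q_1,\ldots,q_s)$, then $\Q_k(q)\subset\Q_{k+l}(q_1,\ldots,q_s)$.
Let $k_0$ be the least integer such that all data have degree at most $2k_0$.
For $k\ge k_0$, define
\[
\Q^z_k:=\Q_k(-g_1,\ldots,-g_r),\qquad
\M^z_k:=\Q_k\big(\varphi(z)-\varphi\big)-\sum_{i=1}^r\R_+\,g_i .
\]
Leading forms of nonlinear convex polynomials are non-negative and cannot cancel in $\varphi$, so $\M_k^z\subset\Q^z_k$.

The relaxations $({\rm Q}^k_z)$ and $({\rm P}^k_z)$ minimize $L(\varphi)$ over the linear functionals $L$ on $\R[x]_{2k}$ that satisfy $L(1)=1$ and are non-negative on $\Q^z_k$ and on $\M^z_k$, respectively.
Their values are denoted by $\rho^k_z$ and $f^k_z$.
The dual of $({\rm P}^k_z)$ has the value $\bar f^k_z:=\sup\{\gamma:\varphi-\gamma\in\M^z_k\}$, and
\[
\bar f^k_z\le f^k_z\le\rho^k_z\le\bar f_z .
\]
We let $\kQ(z)$ and $\kP(z)$ be the least $k\ge k_0$ with $\rho_z^k=\bar f_z$ and with $f_z^k=\bar f_z$, respectively, and $\infty$ if there is none.
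Then $\kQ(z)\le\kP(z)$.

In any set of variables, put $\B_k:=\Q_k(1-\|x\|^2)$, and write $q\le_kq'$ for $q'-q\in\B_k$.
We use three elementary facts.
\begin{itemize}
\item[(B1)] $\B_k\cdot\B_l\subset\B_{k+l}$.
\item[(B2)] The constant $1$ is an interior point of $\B_k$ in $\R[x]_{2k}$.
Hence $\pm q\le_kC|q|$ for $q\in\R[x]_{2k}$, where $C=C(n,k)$.
\item[(B3)] If $\pi$ is a polynomial map of degree at most $e$ and every $q_i\circ\pi$ lies in $\B_l$, then $q\circ\pi\in\B_{ek+l}$ for all $q\in\Q_k(q_1,\ldots,q_s)$.
\end{itemize}
For (B2), note that $1-x^{2\alpha}\in\B_k$ for $|\alpha|\le k$, and that $2\pm2x^{\alpha+\beta}=(x^\alpha\pm x^\beta)^2+(1-x^{2\alpha})+(1-x^{2\beta})$.

\begin{lemma}[Schm\"udgen \cite{Schmudgen}]\label{lem:Sch}
If $S=\{q_1\ge0,\ldots,q_s\ge0\}$ is compact, then every polynomial that is positive on $S$ has the form $\sum_{I\subset\{1,\ldots,s\}}\sigma_I\prod_{i\in I}q_i$ with all $\sigma_I$ SOS.
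\end{lemma}

\begin{lemma}[Saunderson \cite{Saunderson}]
There is a convex quartic form in $N=272$ variables that is not SOS.
\end{lemma}

The cone of SOS quartic forms is closed.
After adding a small multiple of $\|u\|^4$, we may therefore fix a \emph{positive definite} convex quartic form $F(u)$ on $\R^N$ that is not SOS.
Since $\|u\|^4$ has a positive definite Gram matrix, the two forms $C\|u\|^4\pm F$ are SOS for large $C$, and so is their product.
Hence
\begin{equation}\label{Fbounds}
\pm F\le_2C\|u\|^4\le_2C\|u\|^2,\qquad F^2\le_4C^2\|u\|^8\le_4C^2\|u\|^4 .
\end{equation}

\section{Representations of convex polynomials over the ball}\label{s3}

\subsection{Two kinds of representations}
We use the polynomial kernel method; see Fang and Fawzi \cite{FF}, who also treat matrix polynomials, and Laurent and Slot \cite{LS}.
Let $\kappa_\ell(s)$ be the multiple of $\big(\sin(\ell s/2)/\sin(s/2)\big)^6$ that has mean $1$ on $[-\pi,\pi]$.
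It is an even trigonometric polynomial of degree less than $3\ell$, and $0\le\kappa_\ell(s)\le C\ell\min\{1,|\ell s|^{-6}\}$ on that interval.
So the means of $s^2\kappa_\ell$ and $s^4\kappa_\ell$ are $O(\ell^{-2})$ and $O(\ell^{-4})$.
Define a polynomial $J_\ell$ by
\[
J_\ell(x,\xi):=\prod_{i=1}^n\frac{\kappa_\ell(\alpha_i-\beta_i)+\kappa_\ell(\alpha_i+\beta_i)}2,\qquad x_i=\cos\alpha_i,\quad\xi_i=\cos\beta_i,
\]
and let $\E$ denote the mean over $\beta\in[-\pi,\pi]^n$.
Then the following hold.
\begin{itemize}
\item[(J1)] $J_\ell(\cdot,\xi)\in\B_{3n\ell}$ for $\xi\in[-1,1]^n$.
Indeed, the $i$th factor is non-negative on $[-1,1]$, so it lies in $\Q_{3\ell}(1-x_i^2)\subset\B_{3\ell}$ by the Markov--Luk\'acs theorem.
\item[(J2)] The operator $\mathcal Jq(x):=\E[J_\ell(x,\xi)q(\xi)]$ fixes constants, does not raise degrees, and differs from the identity by $O(\ell^{-2})$ on $\R[x]_d$.
Indeed, it multiplies $\prod_i\cos(j_i\alpha_i)$ by the product of the means of $\kappa_\ell(s)\cos(j_is)$.
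\item[(J3)] $\E[J_\ell(x,\xi)\|x-\xi\|^4]\le_2C\ell^{-4}$.
Indeed, the left side has degree at most $4$ by (J2) and is $O(\ell^{-4})$ on $[-1,1]^n$, so (B2) applies.
\end{itemize}
On polynomials in $\xi$ of bounded degree, $\E$ is a finite sum with positive weights, by Gauss--Chebyshev quadrature.
Hence it preserves membership in $\B_k$.

\begin{lemma}\label{lem:exact}
Let $h\in\R[x]_d$ be convex, with $h(0)=0$, $\nabla h(0)=0$ and $\nabla^2h(0)\succeq\eta I$, where $\eta>0$.
Then $h-c\eta\|x\|^2\in\B_k$ for all $k\ge C(|h|/\eta)^{1/2}$.
The constants depend only on $n$ and $d$.
\end{lemma}

\begin{proof}
We have $h(x)=x^TG(x)x$ with $G(x):=\int_0^1(1-s)\nabla^2h(sx)\,ds$.
The map $\psi\mapsto\int_0^1(1-s)|\psi(s)|\,ds$ is a norm on $\R[s]_d$, so it is at least $2c|\psi(0)|$.
Taking $\psi(s)=w^T\nabla^2h(sx)w\ge0$ shows that $G(x)\succeq2c\eta I$ for all $x$.

Let $\ell=\lceil C(|h|/\eta)^{1/2}\rceil$, and note that $\eta\le2|h|$.
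For large $C$, (J2) shows that $\mathcal J$ is invertible on $\R[x]_d$ and that $\widetilde G:=\mathcal J^{-1}G$, taken entrywise, satisfies $\widetilde G\succeq c\eta I$ on $[-1,1]^n$.
By (J1),
\[
h(x)-c\eta\|x\|^2=\E\big[J_\ell(x,\xi)\,x^T\big(\widetilde G(\xi)-c\eta I\big)x\big]\in\B_{3n\ell+1}.\qedhere
\]
\end{proof}

The next lemma also follows from \cite[Theorem~2.10]{BGH}.
As that announcement contains no written proof, we give a direct one for the convex case.
It uses regularized Taylor polynomials, in the spirit of Nesterov \cite{Nesterov} and of Ahmadi, Chaudhry and Zhang \cite{ACZ}.

\begin{lemma}\label{lem:Jensen}
Let $q\in\R[x]_d$ be convex.
There is $C$ such that $D_q(\cdot,a)+Ck^{-4}\in\B_k$ whenever $\|a\|\le1$ and $k\ge C$.
\end{lemma}

\begin{proof}
Put $D:=D_q(\cdot,a)$.
For $\xi\in[-1,1]^n$, let $T$ be the cubic Taylor polynomial of $D$ at $\xi$, and let $y:=x-\xi$.
All constants below are independent of $a$ and $\xi$.

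We first show that $P:=T+A\|y\|^4$ is SOS for a large constant $A$.
Choose orthonormal coordinates for $y$ in which $\nabla^2D(\xi)={\rm diag}(\varepsilon_1,\ldots,\varepsilon_n)$, and let $T_{ijl}$ be the third derivatives of $D$ at $\xi$.
For $0<s\le1$, the Hessians of $D$ at the points $\xi\pm se_i$ are positive semidefinite, so
\[
\pm s\,(T_{ijl})_{j,l}\preceq{\rm diag}(\varepsilon_1,\ldots,\varepsilon_n)+Cs^2I .
\]
If $\varepsilon_j\ge\varepsilon_l$, the principal submatrix on $\{j,l\}$ gives $s|T_{ijl}|\le\varepsilon_j+Cs^2$.
The $\varepsilon_j$ are bounded, so optimizing over $s$ yields $T_{ijl}^2\le C\varepsilon_j$.
Consequently
\[
n^{-3}\varepsilon_jw_j^2+T_{ijl}\,w_j(y_iw_l)+Cn^3(y_iw_l)^2
\]
is SOS in $(y,w)$.
Sum over all $n^3$ triples, exchanging the roles of $j$ and $l$ when $\varepsilon_j<\varepsilon_l$.
It follows that
\[
w^T\nabla^2P\,w=\sum_j\varepsilon_jw_j^2+\sum_{i,j,l}T_{ijl}y_iw_jw_l+4A\|y\|^2\|w\|^2+8A\langle y,w\rangle^2
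\]
is SOS for large $A$.
For large $A$ we also have $P\ge D\ge0$ where $\|y\|\le1$, and $A\|y\|^4\ge|T(x)|$ elsewhere.
So $P$ is non-negative and coercive.
Taylor's formula with integral remainder at a minimizer of $P$ now shows that $P$ is SOS, as in Helton and Nie \cite{HN}.

Next, in the original coordinates, $D-T$ is a sum of terms $y^\alpha y^\beta R$ with $|\alpha|=|\beta|=2$, $R\in\R[x]_d$ and $|R|$ bounded.
By (B2),
\[
4y^\alpha y^\beta R+2C(y^{2\alpha}+y^{2\beta})=(C+R)(y^\alpha+y^\beta)^2+(C-R)(y^\alpha-y^\beta)^2\in\B_{d+2}.
\]
Thus $D-T+A\|y\|^4\in\B_{d+2}$ for large $A$.
Adding $P$, we obtain $D+2A\|x-\xi\|^4\in\B_{d+2}$.
Multiply by $J_\ell(x,\xi)$ and apply $\E$.
By (J1)--(J3), $D+C\ell^{-4}\in\B_{3n\ell+d+2}$ for every $\ell\ge1$, which proves the lemma.
\end{proof}

\subsection{An obstruction}
All our lower bounds come from the next lemma.
The use of derivative estimates for degree lower bounds is due to Stengle \cite{Stengle}.
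A lower bound of order $k^{-4}$ for the non-convex Choi--Lam form is announced in \cite[Theorem~2.17]{BGH}.

\begin{lemma}\label{lem:Lambda}
There is $b>0$ with the following property.
For every $k\ge2$ there is a linear functional $\Lambda_k$ on $\R[u]_{2k}$ that is non-negative on $\B_k$ and satisfies
\[
\Lambda_k(1)=1,\quad\Lambda_k(F)\le-bk^{-4},\quad\Lambda_k(\|u\|^4)\le k^{-4},\quad0<\Lambda_k(\|u\|^2)\le k^{-2}.
\]
\end{lemma}

\begin{proof}
Choose $\beta\in(0,1]$ so that $G:=F+\beta\|u\|^4$ is not SOS.
We claim that, if $b\in(0,\beta]$ is small, then $G+bk^{-4}\notin\B_k$ for all $k$.
Suppose that
\[
G(u)+bk^{-4}=\|U(u)\|^2+(1-\|u\|^2)\|V(u)\|^2,
\]
where $U$ and $V$ are vectors of polynomials of degrees at most $k$ and $k-1$.
For a unit vector $\omega$, the map $\Psi(s):=\big(U(\omega\sin s),\cos s\,V(\omega\sin s)\big)$ is a vector of trigonometric polynomials of degree at most $k$.
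Since $\|\Psi(s)\|^2=G(\omega)\sin^4s+bk^{-4}$, we have $\|\Psi(s)\|\le C(s^2+k^{-2})$ on $\R$.
Here and below, $C$ depends only on $G$.

Fix a real Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$.
Then $\Psi$ equals its convolution with $k\chi(k\,\cdot)$, and so
\[
\|\Psi^{(j)}(0)\|=k^j\Big\|\int_\R\chi^{(j)}(s)\Psi(-s/k)\,ds\Big\|\le Ck^{j-2},\qquad0\le j\le4 .
\]
Let $\Phi_j$ be the homogeneous part of degree $j$ in the Taylor series at $0$ of $\Phi:=\big(U,\sqrt{1-\|u\|^2}\,V\big)$.
Since $\Phi(s\omega)=\Psi(\arcsin s)$, we get $\|\Phi_j\|\le Ck^{j-2}$ on the unit sphere for $j\le4$.
The terms of degrees $0$, $2$ and $4$ in $\|\Phi\|^2=G+bk^{-4}$ give
\begin{gather*}
\|\Phi_0\|^2=bk^{-4},\qquad\|\Phi_1\|^2=-2\langle\Phi_0,\Phi_2\rangle,\\
G-\|\Phi_2\|^2=2\langle\Phi_0,\Phi_4\rangle+2\langle\Phi_1,\Phi_3\rangle .
\end{gather*}
Hence $\|\Phi_1\|\le Cb^{1/4}k^{-1}$ on the unit sphere, and there $G$ is within $Cb^{1/4}$ of the SOS form $\|\Phi_2\|^2$.
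This is impossible for small $b$, which proves the claim.

Put $\tau:=bk^{-4}$.
By separation and (B2), some functional $\Lambda$ is non-negative on $\B_k$ and satisfies $\Lambda(1)=1$ and $\Lambda(G)\le-\tau$.
With $a:=\beta\Lambda(\|u\|^4)\ge0$, this says $\Lambda(F)\le-(a+\tau)$.
Define
\[
\Lambda_k(q):=\frac{\tau\Lambda(q)+a\,q(0)}{a+\tau}.
\]
Then $\Lambda_k(F)\le-\tau$ and $\Lambda_k(\|u\|^4)\le\tau/\beta\le k^{-4}$.
The Cauchy--Schwarz inequality gives $\Lambda_k(\|u\|^2)\le k^{-2}$.
Finally, $\Lambda_k(\|u\|^2)>0$ by \eqref{Fbounds}, because $\Lambda_k(F)<0$.
\end{proof}

\section{Convergence rate of the sharp hierarchy}\label{s4}

No constraint qualification is assumed in this section.
We begin with a perturbation estimate.
Its proof is the usual facial reduction argument for error bounds; compare Wang and Pang \cite{WP} for quadratic systems and Yang \cite{Yang} for a single polynomial.

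\begin{lemma}\label{lem:perturb}
Let $B$ be a polytope, and let $g_1,\ldots,g_r\in\R[x]_d$ be convex with $S:=\{x\in B:\max_ig_i(x)\le0\}\ne\emptyset$.
Let $\psi$ be a non-negative combination of the $g_i$.
There is $C$ such that, for all $\varepsilon>0$ and all $x\in B$ with $\max_ig_i(x)\le\varepsilon$,
\[
\psi(x)\ge\min_S\psi-C\varepsilon^{1/d^{r-1}}.
\]
\end{lemma}

\begin{proof}
We use induction on $r$.
As $B$ is bounded, we may assume $\varepsilon\le1$.
If $\max_ig_i(\hat x)=-\gamma<0$ for some $\hat x\in B$, then $(\gamma x+\varepsilon\hat x)/(\gamma+\varepsilon)$ lies in $S$ and is within $C\varepsilon$ of $x$, which suffices.
Otherwise, by separation, there is a nonzero $w\in\R^r_+$ with $q:=\sum_iw_ig_i\ge0$ on $B$.
We may assume $w_r=1$.
If $r=1$, then $\psi(x)\ge0\ge\min_S\psi$.
So let $r\ge2$.

Both $q$ and $g_r$ vanish on $S$.
Fix $a\in S$, and write $g_r=D+l$ with $D:=D_{g_r}(\cdot,a)$ and $l$ affine.
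Since $a$ minimizes $q$ on $B$, we have $D\le D_q(\cdot,a)\le q$ on $B$.
In particular, $D=l=0$ on $S$, and $D(x)\le C\varepsilon$.
Also $q(x)\ge0$ gives $g_r(x)\ge-C\varepsilon$, so that $|l(x)|\le C\varepsilon$.

The zero set $A$ of $D$ is convex and algebraic, so it is an affine subspace.
By convexity, $D$ is invariant under translations parallel to $A$.
Let $e$ be a unit vector orthogonal to $A$, and let $0<t\le1$.
The polynomial $s\mapsto D(a+ste)$ has degree at most $d$ and is bounded by $D(a+te)$ on $[0,1]$.
Evaluating it at $s=1/t$ gives $D(a+e)\le Ct^{-d}D(a+te)$, while $D(a+e)\ge c$ by compactness.
Hence ${\rm dist}(\cdot,A)^d\le CD$ on $B$.

Let $B':=B\cap A\cap\{l=0\}$.
This polytope contains $S$, and $g_r$ vanishes on it, so $S=\{x'\in B':\max_{i<r}g_i(x')\le0\}$.
By Hoffman's error bound for linear systems \cite{Hoffman}, some $x'\in B'$ is within $C\varepsilon^{1/d}$ of $x$.
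Then $\max_{i<r}g_i(x')\le C\varepsilon^{1/d}$ and $\psi(x)\ge\psi(x')-C\varepsilon^{1/d}$.
The induction hypothesis for $B'$ and $g_1,\ldots,g_{r-1}$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:rate}
Let the data of \eqref{MP} be convex polynomials of degree at most $d$, let Assumption~\ref{A} hold, and let $z\in K$.
There is $C$ such that, for all large $k$,
\[
0\le\bar f_z-f^k_z\le\bar f_z-\bar f^k_z\le Ck^{-4/d^{m+p-1}} .
\]
\end{theorem}

\begin{proof}
After rescaling $x$, the compact set $\{\varphi\le\varphi(z)\}$ lies in the open unit ball.
By Lemma~\ref{lem:Sch}, $1-\|x\|^2\in\Q_{k_1}(\varphi(z)-\varphi)$ for some $k_1$.
Thus $\B_{k-k_1}\subset\M^z_k$.

Let $k$ be large and $\gamma>\bar f^k_z$.
By separation, a nonzero functional $L$ on $\R[x]_d$ is non-negative on $\M^z_k\cap\R[x]_d$ and satisfies $L(\varphi-\gamma)\le0$.
By (B2), we may normalize it so that $L(1)=1$.
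The point $a:=(L(x_1),\ldots,L(x_n))$ satisfies $\|a\|^2\le L(\|x\|^2)\le1$.
Lemma~\ref{lem:Jensen} gives $q(a)\le L(q)+Ck^{-4}$ for $q=\varphi,g_1,\ldots,g_r$.
Therefore
\[
\varphi(a)\le\gamma+Ck^{-4},\qquad\max_ig_i(a)\le Ck^{-4}.
\]
Apply Lemma~\ref{lem:perturb} with $B=[-1,1]^n$ and $\psi=\varphi-\varphi(z)=\sum_j\lambda_jg_{m+j}$.
It yields $\gamma\ge\bar f_z-Ck^{-4/d^{r-1}}$, with $C$ independent of $k$ and $\gamma$.
\end{proof}

We now show that the exponent is optimal.
The example feeds the defect $k^{-4}$ of Lemma~\ref{lem:Lambda} into a chain of inequalities of the kind familiar from the theory of error bounds.
Let $r=m+p\ge2$ and $x=(u,t,v)\in\R^N\times\R^{r-1}\times\R$, and put
\begin{equation}\label{chain}
\begin{gathered}
\phi_1:=F(u)+t_1^d,\qquad\phi_j:=t_j^d-t_{j-1}\quad(1<j<r),\\
\phi_r:=\|u\|^2+\|t\|^2+v^2-t_{r-1}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:slow}
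Let $d\ge4$ be even and $m+p\ge2$.
Consider \eqref{MP} with $g_i=\phi_i$ for $i\le m$ and $f_j=\phi_{m+j}$ for $j\le p$, and let $z=(0,0,1)$.
For every $\lambda\in{\rm int\,}\R^p_+$, the polynomial $\varphi$ is strongly convex and the following statements hold:
\begin{itemize}
\item[{\rm(i)}] $\bar f_z-f^k_z\asymp\bar f_z-\bar f^k_z\asymp k^{-4/d^{m+p-1}}$ as $k\to\infty$;
\item[{\rm(ii)}] $\kQ(z)$ is bounded by a number that depends only on $F$ and $d$.
\end{itemize}
\end{theorem}

\begin{proof}
The objective $f_p=\phi_r$ is strongly convex.
The constraints $\phi_j\le0$, $j<r$, force $u=0$ and $t=0$.
So $\bar x_z=0$, $\bar f_z=0$ and $\varphi(z)=\lambda_p$.

(i) By Theorem~\ref{thm:rate}, it suffices to bound $f_z^k$ from above.
Let $\varrho>0$ and $\ell:=k+2$, and put
\[
\bar t_j:=(b\varrho^4\ell^{-4})^{1/d^j},\qquad\pi(u):=(\varrho u,\bar t,0),\qquad L(q):=\Lambda_\ell(q\circ\pi).
\]
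The polynomial $\varphi\circ\pi$ has degree at most $4$ and coefficients $O(\varrho^2+\|\bar t\|)$.
By (B2), we can fix $\varrho$ so small that $\lambda_p-\varphi\circ\pi\in\B_2$ for all large $k$.
Then $L$ is non-negative on $\Q_k(\varphi(z)-\varphi)$ by (B3).
Moreover,
\[
L(\phi_1)=\varrho^4\Lambda_\ell(F)+b\varrho^4\ell^{-4}\le0,\qquad L(\phi_j)=0\quad(1<j<r).
\]
Since $ck^{-1}\le\bar t_{r-1}\to0$, we also have, for large $k$,
\[
L(\phi_r)\le\varrho^2\ell^{-2}+r\,\bar t_{r-1}^{\,2}-\bar t_{r-1}\le-\tfrac12\bar t_{r-1}.
\]
Thus $L$ is feasible for $({\rm P}^k_z)$, and $f^k_z\le-\frac12\lambda_p\bar t_{r-1}\le-ck^{-4/d^{r-1}}$.

(ii) By Reznick's theorem \cite{Reznick}, a positive definite form becomes SOS after multiplication by a suitable power of $\|u\|^2$.
So $\|u\|^{2e}(F-c\|u\|^4)$ is SOS for some $c>0$ and some integer $e\ge0$.
For $2k\ge2e+d$, it follows that
\[
-c\|u\|^{2e+4}=\|u\|^{2e}\big(F-c\|u\|^4\big)+\|u\|^{2e}t_1^d-\|u\|^{2e}\phi_1\in\Q^z_k .
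\]
Let $L$ be feasible for $({\rm Q}^k_z)$.
If a coordinate $y$ satisfies $L(y^{2j})\le0$ with $j\le k$, then $L(y^i)=0$ for $1\le i\le2j$.
Indeed, for every $\varepsilon>0$ the univariate polynomials $\varepsilon+C_\varepsilon y^{2j}\pm y^i$ are non-negative, and hence SOS, for large $C_\varepsilon$.
Therefore $L(u_i^4)=0$ for all $i$.
This gives $L(\|u\|^4)=0$, and then $L(F)=0$.

Now $L(\phi_1)\le0$ gives $L(t_1^d)=L(t_1)=0$.
Going along the chain, we obtain $L(t_j^d)=L(t_j)=0$ for every $j$.
So $L(\phi_j)\ge0$ for all $j\le r$, and $L(\varphi)\ge0=\bar f_z$.
\end{proof}

\section{Order of finite convergence}\label{s5}

\subsection{Upper bounds}
The sharp hierarchy localizes only to the set $\{\varphi\le\varphi(z)\}$.
Lasserre's hierarchy also localizes to a sublevel set of the Lagrangian, which can be much thinner.
The next lemma lets us rescale that set at a bounded cost in degree.

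Let $\mathcal H$ be the set of convex $q\in\R[y]_d$ such that $q(0)=0$, $0\le q\le1$ on the simplex ${\rm conv}\{0,e_1,\ldots,e_n\}$, and $q\ge1$ on the boundary of $[-1,1]^n$.
This is a compact semi-algebraic subset of $\R[y]_d$.

\begin{lemma}\label{lem:uniform}
There is $k_2=k_2(n,d)$ such that $n+1-\|y\|^2\in\Q_{k_2}(1-q)$ for all $q\in\mathcal H$.
\end{lemma}

\begin{proof}
A closed semi-algebraic set is a finite union of sets defined by non-strict polynomial inequalities \cite[Theorem~2.7.2]{BCR}.
Let $\mathcal H'$ be one such piece of $\mathcal H$.
By convexity, $\{q\le1\}\subset[-1,1]^n$ for $q\in\mathcal H$.
So $\{(q,y):q\in\mathcal H',\ 1-q(y)\ge0\}$ is compact, and $n+1-\|y\|^2$ is positive on it.
Apply Lemma~\ref{lem:Sch} in the variables $(q,y)$, and then substitute any $q\in\mathcal H'$.
The polynomials that define $\mathcal H'$ become non-negative constants, and the degrees in $y$ are bounded independently of $q$.
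\end{proof}

Let $\eta(z)$ denote the least eigenvalue of $\nabla^2\varphi(\bar x_z)$.

\begin{proposition}\label{prop:W}
Let Assumption~\ref{A} hold, and let $Z\subset K$ be compact.
There is $C$ with the following property.
Let $z\in Z$ have $\eta=\eta(z)>0$, let $\mu$ be a multiplier of \eqref{Pz}, and put $W:=\|\lambda\|_1+\|\mu\|_1$.
Then, for some $\varepsilon>0$, the polynomial $\varphi-\bar f_z-\varepsilon\|x-\bar x_z\|^2$ belongs
\begin{itemize}
\item[{\rm(i)}] to $\M^z_k$ for all $k\ge C(W/\eta)^{1/2}$;
\item[{\rm(ii)}] to $\Q^z_k$ for all $k\ge C\big(1+(W\Delta)^{1/4}\eta^{-1/2}\big)$, provided that $\Delta=\Delta(z)>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\bar x=\bar x_z$, and let $h$ be as in \eqref{h}.
Then $|h|\le CW$ and $\nabla^2h(\bar x)\succeq\eta I$.
Since $\varphi-\bar f_z=h-\sum_i\mu_ig_i$, it suffices to represent $h-\varepsilon\|x-\bar x\|^2$.

(i) Let $\gamma:=\max_Z\varphi$.
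By Lemma~\ref{lem:Sch}, there are $R>0$ and $k_1$, independent of $z$, such that
\[
R^2-\|x\|^2\in\Q_{k_1}(\gamma-\varphi)\subset\Q_{k_1}\big(\varphi(z)-\varphi\big).
\]
In particular $\|\bar x\|\le R$, and the last cone contains
\[
4R^2-\|x-\bar x\|^2=2(R^2-\|x\|^2)+2(R^2-\|\bar x\|^2)+\|x+\bar x\|^2 .
\]
Now apply Lemma~\ref{lem:exact} to $y\mapsto h(\bar x+2Ry)$.
Additive constants in the order can be absorbed, because $W/\eta\ge c$.

(ii) The polynomial $\Delta-h=-\sum_j\lambda_jg_{m+j}-\sum_i\mu_ig_i$ lies in $\Q^z_{k_0}$.
So we may work in $\Q_k(\Delta-h)$.
Put $S:=\{w:h(\bar x+w)\le\Delta\}$.
We have $h(\bar x+w)\ge D_\varphi(\bar x+w,\bar x)$.
By strict convexity and compactness, the right side is at least $c\|w\|$ for $\|w\|\ge1$.
As $\Delta$ is bounded on $Z$, the set $S$ lies in a ball that does not depend on $z$.
It is a convex body with $0$ in its interior.

Choose a matrix $A$ with columns in $S$ that maximizes $|\det A|$.
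By Cramer's rule, $S\subset A[-1,1]^n$.
It follows that
\[
q(y):=h(\bar x+Ay)/\Delta
\]
belongs to $\mathcal H$.
We estimate $\nabla^2q(0)$ from below.
Given a unit vector $y$, choose $s\in(0,\sqrt n\,]$ with $q(sy)=1$.
Put $w:=sAy\in S$ and $a:=w^T\nabla^2h(\bar x)w\ge\eta\|w\|^2$.
The terms of odd degree cancel in $h(\bar x+w)+h(\bar x-w)$, so
\[
\Delta\le h(\bar x+w)+h(\bar x-w)\le a+CW\|w\|^4\le a+CWa^2/\eta^2 .
\]
Consequently,
\[
y^T\nabla^2q(0)y=\frac a{s^2\Delta}\ge c\min\Big\{1,\frac\eta{(W\Delta)^{1/2}}\Big\}.
\]
Apply Lemma~\ref{lem:exact} to $y\mapsto q(\sqrt{n+1}\,y)$, whose coefficients are bounded, and then apply Lemma~\ref{lem:uniform}.
We obtain $q-\varepsilon'\|y\|^2\in\Q_k(1-q)$ for some $\varepsilon'>0$ and all $k\ge C(1+(W\Delta)^{1/4}\eta^{-1/2})$.
Returning to the variable $x$ proves (ii).
\end{proof}

\begin{theorem}\label{thm:order}
Let the data of \eqref{MP} be convex polynomials, let Assumption~\ref{A} hold, and let $Z\subset K$ be compact.
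There is $C$ such that every $z\in Z$ with $\delta(z)>0$ and $\eta(z)>0$ satisfies
\[
\kP(z)\le C\Big(\frac{\Delta(z)}{\eta(z)}\Big)^{1/2}\delta(z)^{-1/2},\qquad
\kQ(z)\le C+C\Big(\frac{\Delta(z)}{\eta(z)}\Big)^{1/2}\delta(z)^{-1/4}.
\]
\end{theorem}

\begin{proof}
By Slater's condition, \eqref{Pz} has a multiplier.
If $\max_ig_i(x)\le-\delta'<0$, then $0\le h(x)\le\Delta(z)-\delta'W$.
Hence $\Delta(z)>0$ and $W\le\Delta(z)/\delta(z)$, and Proposition~\ref{prop:W} applies.
\end{proof}

\subsection{Optimality of the bounds}
From now on, $x=(u,t,v)\in\R^N\times\R\times\R$, and $d\ge4$ is even.
A lower bound for $\kQ$ must respect the localizing matrix of an active constraint $F(u)+t^d\le\bar t^{\,d}$.
We achieve this by placing $\Lambda_\ell$ on a graph over the $u$-ball on which the slack of that constraint is divisible by $F^2$.

\begin{lemma}\label{lem:graph}
Suppose that, on the hyperplane $v=0$, we have $f_1=F(u)+t^d$, and that there each of $f_2,\ldots,f_p,g_1,\ldots,g_m$ is $\|u\|^2$ plus a quadratic polynomial in $t$.
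Suppose also that $\partial_t\varphi(0)<0$.
Then there are $\theta,c>0$ with the following property.
Let $z\in K$ be such that $\bar x_z=(0,\bar t,0)$ with $0<\bar t\le\theta$, that $g_{m+1}(\bar x_z)=0$, and that $g_i(\bar x_z)\le-\varsigma$ for all $i\ne m+1$.
If $\varrho>0$ satisfies
\begin{equation}\label{rho}
\varrho^4\le\theta\,\bar t^{\,d}\quad\text{and}\quad\varrho^2+\varrho^4\,\bar t^{\,1-d}\le\theta\varsigma,
\end{equation}
then $\kQ(z)\ge c\varrho\,\bar t^{\,(1-d)/2}$.
\end{lemma}

\begin{proof}
Put $\alpha:=\varrho^4/\bar t^{\,d}\le\theta$ and $\vartheta(s):=1-s/d-s^2$.
Then $1-s-\vartheta(s)^d=s^2E(s)$ for a polynomial $E$ with $E(0)=d-\frac{d-1}{2d}>0$.
Consider the map of degree $8$
\[
\pi(u):=\big(\varrho u,\ \bar t\,\vartheta(\alpha F(u)),\ 0\big).
\]
For small $\theta$, (B2) gives
\[
-g_{m+1}\circ\pi=\bar t^{\,d}\alpha^2F^2E(\alpha F)\in\B_{4d}.
\]
For $i\ne m+1$, the polynomial $g_i\circ\pi-g_i(\bar x_z)$ has degree at most $16$.
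Its coefficients are $O(\varrho^2+\bar t\alpha)$, which is $O(\theta\varsigma)$ by \eqref{rho}.
So $-g_i\circ\pi\in\B_8\subset\B_{4d}$ for small $\theta$.
By (B3), the functional $L(q):=\Lambda_\ell(q\circ\pi)$ with $\ell:=8k+4d$ is feasible for $({\rm Q}^k_z)$.

On $v=0$ we have $\varphi=\lambda_1f_1+\lambda'\|u\|^2+\psi(t)$, where $\lambda'=\sum_{j\ge2}\lambda_j$ and $\psi$ is quadratic.
For small $\theta$ we have $\psi'(\bar t)\le\psi'(0)/2<0$.
Expanding $\psi$ at $\bar t$ gives
\[
\varphi\circ\pi-\bar f_z=\lambda_1\,g_{m+1}\circ\pi+\lambda'\varrho^2\|u\|^2+\frac{|\psi'(\bar t)|}d\,\bar t\alpha F+\bar t\alpha^2F^2R,
\]
where $R\in\R[u]_8$ and $|R|\le C$.
By (B2) and \eqref{Fbounds}, $F^2R\le_8C\|u\|^4$.
For small $\theta$, Lemma~\ref{lem:Lambda} therefore yields
\[
L(\varphi)-\bar f_z\le\lambda'\varrho^2\ell^{-2}-c\,\bar t\alpha\,\ell^{-4}.
\]
If $({\rm Q}^k_z)$ is exact, the right side is non-negative.
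This gives $\ell^2\ge c\varrho^2\,\bar t^{\,1-d}$, and $\ell\le(8+4d)k$.
\end{proof}

\begin{theorem}\label{thm:attained}
Let $d\ge4$ be even and $\lambda\in{\rm int\,}\R^2_+$.
Consider \eqref{MP} with $m=0$ and
\[
f_1=F(u)+t^d+v^2,\qquad f_2=\|u\|^2+(t-2)^2+v^2 .
\]
Uniformly for $z=(0,t_0,v_0)$ with sufficiently small $t_0\ge0$ and $v_0>0$, we have $\delta(z)=v_0^2$, $\Delta(z)\asymp v_0^2(t_0^d+v_0^2)^{(1-d)/d}$, and
\[
\kP(z)\asymp\Delta(z)^{1/2}\delta(z)^{-1/2},\qquad\kQ(z)\asymp1+\Delta(z)^{1/2}\delta(z)^{-1/4}.
\]
\end{theorem}

\begin{proof}
Put $\bar t:=(t_0^d+v_0^2)^{1/d}$.
A feasible point of \eqref{Pz} satisfies $|t|\le\bar t$ and $\varphi(u,t,v)\ge\varphi(0,t,0)$.
The function $t\mapsto\varphi(0,t,0)$ is decreasing near $0$, and $(0,\bar t,0)$ is feasible.
Hence $\bar x_z=(0,\bar t,0)$.

Since $v_0^2=\bar t^{\,d}-t_0^d\asymp\bar t^{\,d-1}(\bar t-t_0)$, the slack of the second constraint is
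\[
\varsigma:=f_2(z)-f_2(\bar x_z)=(\bar t-t_0)(4-\bar t-t_0)+v_0^2\asymp v_0^2\,\bar t^{\,1-d},
\]
and $\Delta(z)=\lambda_2\varsigma$.
The point $(0,t_0,0)$ improves both objectives by $v_0^2$.
No point with $t\ge t_0$ improves $f_1$ by more, and no point with $t\le t_0$ improves $f_2$ by more.
So $\delta(z)=v_0^2$.
As $\eta(z)\ge2\lambda_2$, the upper bounds follow from Theorem~\ref{thm:order}.
It remains to prove
\begin{equation}\label{goal}
\kQ(z)\ge c\,(v_0\,\bar t^{\,1-d})^{1/2},\qquad\kP(z)\ge c\,\bar t^{\,(1-d)/2}.
\end{equation}

The first inequality is trivial if $v_0\bar t^{\,1-d}\le1$.
Otherwise $v_0\le C\varsigma$, so \eqref{rho} holds when $\varrho^2$ is a small constant multiple of $v_0$.
Lemma~\ref{lem:graph} then gives the inequality.

For the second one, let $\pi(u):=(\varrho u,\bar t+\varrho^2\|u\|^2,0)$, where $\varrho>0$ is now a small constant.
Write $(\bar t+s)^d=\bar t^{\,d}+d\,\bar t^{\,d-1}s+s^2H(\bar t,s)$, where $H$ is a form of degree $d-2\ge2$.
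For small $\varrho$ and $\bar t$, (B2) gives $H(\bar t,\varrho^2\|u\|^2)\le_{d-2}b/2$.
Hence
\begin{align}
f_1\circ\pi-f_1(\bar x_z)&\le_d d\,\bar t^{\,d-1}\varrho^2\|u\|^2+\varrho^4\big(F+\tfrac b2\|u\|^4\big),\label{f1}\\
f_2\circ\pi-f_2(\bar x_z)&=-\varrho^2\|u\|^2\big(3-2\bar t-\varrho^2\|u\|^2\big)\le_2-2\varrho^2\|u\|^2.\label{f2}
\end{align}
Together with \eqref{Fbounds}, these show that $\varphi\circ\pi-\bar f_z\le_d-\lambda_2\varrho^2\|u\|^2$ for small $\varrho$ and $\bar t$.
In particular, $\varphi(z)-\varphi\circ\pi\in\B_d$.

Let $\ell:=2k+d$ and $L(q):=\Lambda_\ell(q\circ\pi)$.
By (B3), $L$ is non-negative on $\Q_k(\varphi(z)-\varphi)$.
We have $L(f_2)\le f_2(z)$ by \eqref{f2}, and $L(\varphi)<\bar f_z$ because $\Lambda_\ell(\|u\|^2)>0$.
If $({\rm P}^k_z)$ is exact, then $L$ must violate the only remaining constraint.
By \eqref{f1},
\[
0<L(f_1)-f_1(z)\le d\,\bar t^{\,d-1}\varrho^2\ell^{-2}-\tfrac b2\varrho^4\ell^{-4}.
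\]
Thus $\ell^2\ge c\,\bar t^{\,1-d}$, which completes the proof of \eqref{goal}.
\end{proof}

\begin{remark}
For $t_0=0$, Theorem~\ref{thm:attained} gives
\[
\kP(z)\asymp\delta(z)^{-\frac12+\frac1{2d}},\qquad\kQ(z)\asymp\delta(z)^{-\frac14+\frac1{2d}}.
\]
Since $d$ is arbitrary, the exponents of $\delta(z)$ in Theorem~\ref{thm:order} cannot be improved even if the factor $\Delta(z)^{1/2}$ is dropped.
For $v_0=t_0^{d-1}\to0$, the order $\kQ(z)$ stays bounded while $\kP(z)\to\infty$.
\end{remark}

\begin{remark}
The same bounds govern the order at which \cite[Algorithm~1]{LSJ} stops.
It stops when an optimal $L$ has a flat truncation, and then $L$ agrees on $\R[x]_{2k_0}$ with a finitely supported probability measure; see \cite{Nie}.
By Jensen's inequality, the mean of this measure is feasible for \eqref{Pz} and has value at most $L(\varphi)$.
So the relaxation is exact.

Conversely, at the orders given by Proposition~\ref{prop:W}, every optimal $L$ satisfies $L(\|x-\bar x_z\|^2)=0$.
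By the Cauchy--Schwarz inequality, $L$ is then the evaluation at $\bar x_z$ on $\R[x]_{k+1}$.
So it has a flat truncation of rank one if $k\ge2k_0$.
\end{remark}

\section{Finding efficient solutions at a uniform order}\label{s6}

In Theorem~\ref{thm:attained}, the orders blow up as $z\to0$, and $({\rm P}_0)$ has no multiplier.
One may hope for a uniform order once such reference points are excluded.

\begin{assumption}\label{A2}
The set $Z\subset K$ is compact, and the following statements hold:
\begin{itemize}
\item[{\rm(i)}] some $\hat x$ satisfies $g_i(\hat x)<0$ for $i=1,\ldots,m$;
\item[{\rm(ii)}] $\nabla^2\varphi\succ0$ on $K$;
\item[{\rm(iii)}] problem \eqref{Pz} has a multiplier for every $z\in Z$.
\end{itemize}
\end{assumption}

Under this assumption, \cite[Theorem~4.3]{LSJ} applies at every $z\in Z$, and both orders are finite on $Z$ by Proposition~\ref{prop:W}(i).
Whether they must be bounded depends on the number of objectives.

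\begin{theorem}\label{thm:two}
Let the data of \eqref{MP} be convex polynomials with $p=2$.
If Assumption~\ref{A2} holds, then $\kP$ and $\kQ$ are bounded on $Z$.
\end{theorem}

\begin{proof}
The points $\bar x_z$, $z\in Z$, lie in a compact subset of $K$, so $\eta(z)\ge c$.
By Proposition~\ref{prop:W}(i), it suffices to find uniformly bounded multipliers.

For $s\ge0$, let $x(s)$ be the minimizer of $\varphi+sf_1$ on $K$.
It exists and is unique by Lemma~\ref{lem:JPL}.
For $s$ in a compact interval, $\varphi+sf_1$ is a convex combination of two fixed coercive functions.
So $x(s)$ is locally bounded, and hence continuous.
By (i), this minimization problem has Lagrange multipliers $\mu_i(s)\ge0$, $i\le m$, and they satisfy
\[
\sum_{i\le m}\mu_i(s)\,|g_i(\hat x)|\le(\varphi+sf_1)(\hat x)-(\varphi+sf_1)(x(s)).
\]
Thus $\mu(s)$ is bounded for bounded $s$.

Let $z\in Z$.
If $f(x(0))\le f(z)$, then $(\mu(0),0,0)$ is a multiplier of \eqref{Pz}.
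Otherwise, by symmetry between the objectives, we may assume $f_1(z)<f_1(x(0))$.
Fix a minimizer $z_1$ of $f_1$ on $Z$.
By (iii), the point $x_1:=\bar x_{z_1}$ minimizes on $K$ a combination of $f_1$ and $f_2$ with positive weights.
After scaling, this combination is $\varphi+s_1f_1$ with $s_1\in\R$ independent of $z$.

We have $f_1(x_1)\le f_1(z_1)\le f_1(z)<f_1(x(0))$, and
\[
s_1\big(f_1(x(0))-f_1(x_1)\big)\ge\varphi(x_1)-\varphi(x(0))>0 .
\]
So $s_1>0$ and $x_1=x(s_1)$.
By continuity, $f_1(x(s))=f_1(z)$ for some $s\in(0,s_1]$.
Comparing the values of $\varphi+sf_1$ at $x(s)$ and at $z$ gives $f_2(x(s))\le f_2(z)$.
Hence $x(s)$ is feasible for \eqref{Pz}, and $(\mu(s),s,0)$ is a multiplier.
It is bounded independently of $z$.
\end{proof}

\begin{theorem}\label{thm:three}
Consider \eqref{MP} with the single constraint $g_1=\|x\|^2-1$ and the objectives
\begin{gather*}
f_1=F(u)+t^4+v^8,\\
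f_2=\|u\|^2+(t-2)^2+6v^2,\qquad f_3=\|u\|^2+(t+2)^2+6v^2 .
\end{gather*}
Let $\lambda\in{\rm int\,}\R^3_+$ satisfy $\lambda_2>\lambda_3$.
Then Assumption~\ref{A2} holds with $Z=K$.
However, for $z=(0,0,s)$,
\[
\kP(z)\ge\kQ(z)\asymp1/s\qquad\text{as }s\downarrow0 .
\]
\end{theorem}

\begin{proof}
Conditions (i) and (ii) are clear.
For (iii), let $z=(u_0,t_0,v_0)\in K$.
If $(u_0,v_0)\ne0$, then $(0,t_0,0)$ is a Slater point of \eqref{Pz}, and a multiplier exists.
If $z=(0,t_0,0)$, then $t_0-2<0<t_0+2$, so there is $w\in{\rm int\,}\R^3_+$ with
\[
4w_1t_0^3+2w_2(t_0-2)+2w_3(t_0+2)=0 .
\]
Then $z$ minimizes $w^Tf$ on $\R^n$.
After scaling we have $w\ge\lambda$, and $(0,w-\lambda)$ is a multiplier.

Now let $z=(0,0,s)$ with small $s>0$, and put $\bar t:=s^2$.
Feasible points of \eqref{Pz} have $|t|\le\bar t$.
At $(0,\bar t,0)$, the constraint on $f_1$ is active, and the other three have the slacks
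\[
1-s^4,\qquad10s^2-s^4,\qquad2s^2-s^4 .
\]
All of these are at least $\varsigma:=s^2$.
Since $\varphi(u,t,v)\ge\varphi(0,t,0)$ and $\partial_t\varphi(0)=4(\lambda_3-\lambda_2)<0$, we get $\bar x_z=(0,\bar t,0)$.

Condition \eqref{rho} holds with $d=4$ when $\varrho$ is a small constant multiple of $s^2$.
Lemma~\ref{lem:graph} gives $\kQ(z)\ge cs^2\cdot s^{-3}=c/s$.
In the other direction, $\Delta(z)\le Cs^2$, and the point $x=0$ shows that $\delta(z)\ge s^8$.
So Theorem~\ref{thm:order} gives $\kQ(z)\le C/s$.
\end{proof}

\section{Conclusions and further remarks}\label{s7}

Replacing SOS multipliers by constants preserves convergence under Assumption~\ref{A}, but it has a price.
Without Slater's condition, each additional objective or constraint of even degree $d\ge4$ divides the worst-case convergence exponent by $d$.
With Slater's condition and a positive definite Hessian at the solution, the worst-case order is governed by $\delta^{-1/2}$ instead of $\delta^{-1/4}$.
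For neither hierarchy does Assumption~\ref{A2} give a uniform order when there are three objectives.

The lower bounds for $\kQ$ persist if all products of the constraints are added, as in Schm\"udgen's theorem.
Indeed, by (B1), the functional in Lemma~\ref{lem:graph} remains feasible if we take $\ell=8k+4dr$.

We have not tracked how the constants depend on $n$.
Our examples work with any convex quartic form that is not SOS, so a form in fewer variables would reduce their dimension.
We leave open the worst-case exponents for a prescribed number of variables.

\end{document}
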